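# A NEWTON METHOD FOR UNCERTAIN MULTIOBJECTIVE OPTIMIZATION PROBLEMS WITH ARBITRARY COMPACT UNCERTAINTY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Newton method for unconstrained uncertain multiobjective optimization under the upper set less relation. The uncertainty set is any compact set, the objective is twice continuously differentiable in the decision variable, and neither regularity nor convexity is assumed. For almost every linear perturbation of the objective, every bounded run stops at, or converges superlinearly to, a locally robust efficient point at least as good as the initial point. For Lipschitz Hessians the order is 3/2, with eventually one evaluation per iteration. We prove that no deterministic second-order method attains a higher order in this setting. We also prove that such methods cannot achieve superlinear convergence to these points on all problems, even on all smooth strongly convex ones. For bounded runs on unperturbed strongly convex problems, we show that the distances to the stationary set are square summable. If, in addition, the uncertainty set is finite, the cone is polyhedral and the Hessians are Lipschitz, convergence is quadratic.

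**Keywords.** Compact uncertainty set; Gerstewitz functional; Newton's method; Order of convergence; Set optimization; Upper set order relation.

## 1. INTRODUCTION

In an uncertain multiobjective optimization problem (UMOP), several objectives depend on a scenario that is unknown when the decision is made. Robust optimization [1] judges a decision by its worst outcomes. For several objectives, Ehrgott et al. [2] formalized this by comparing whole sets of outcomes, which leads to a set optimization problem.

Kumar et al. [3] developed a Newton method for the objective-wise worst case. Ghosh, Kishor and Zhao [4] treated the set-based problem itself, by combining the multiobjective Newton method [5] with the partition sets of Bouza et al. [6]. Their convergence theorems [4, Theorems 4.3, 4.5 and 4.6] assert stationarity of an accumulation point and a superlinear or quadratic rate. They assume finitely many scenarios, strong convexity, and regularity of the accumulation point. Infinite uncertainty sets are the first open direction listed in [4].

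Gupta et al. [7] later proposed a quasi-Newton scheme without convexity, retaining finiteness and regularity. For the lower set less relation there are a Newton method [8] and first-order methods that dispense with regularity [9], again for finitely many functions. Eichfelder and Quintana [10] allow compact uncertainty sets and reformulate the problem as a family of semi-infinite multiobjective problems.

For one objective, Newton methods of order 3/2 for convex semi-infinite minimax problems are due to Polak, Mayne and Higgins [11] and Polak, Qi and Sun [12]. Gebken and Ulbrich [13] obtain superlinear rates for lower-$C^2$ functions under a growth assumption. These results do not cover set-based problems, whose merit function is a maximum of minima and need not be lower-$C^2$.

This paper treats an arbitrary compact uncertainty set, with no regularity assumption. Its results are as follows.

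(i) *Main theorem* (Theorem 4.3). For a $C^2$ objective, possibly nonconvex, and almost every linear perturbation, every bounded run stops at or converges superlinearly to a locally robust efficient point. With the default reference set, this point is at least as good as the initial point. The order is 3/2 for Lipschitz Hessians.

(ii) *Optimality* (Theorems 5.1 and 5.2). Among deterministic second-order methods, the order 3/2 cannot be raised, even for almost every perturbation. If the limit must be at least as good as the initial point, "almost every" cannot be replaced by "every". Both statements already hold for strongly convex objectives.

(iii) *Strongly convex problems without perturbation* (Theorem 4.4). Along bounded runs, the distances to the stationary set are square summable. Superlinear convergence holds if the reference set is convex, or if it and the uncertainty set are finite. In the finite case it is quadratic for polyhedral cones and Lipschitz Hessians.

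The merit function is a known scalarization [10, 14], the globalization follows trust-region practice [15], and the local 3/2 estimate follows the idea of [11]. The perturbation result, Theorem 3.1, uses the Minty parametrization, as Drusvyatskiy and Lewis [16] did for generic nondegeneracy of lower-$C^2$ functions. Generic second-order conditions for semi-algebraic functions are in [17]. Theorem 3.1 requires only continuity.

Our rates count evaluations of the objective and its derivatives over all scenarios. They do not count the cost of the subproblems, which are in general nonconvex and semi-infinite. The iterates decrease one merit function, and consecutive iterates need not be comparable in the set order.

Section 2 fixes the notation. Section 3 contains the optimality conditions, the perturbation theorem and an error bound. Section 4 presents and analyzes the method. Section 5 gives an example and the lower bounds, and Section 6 concludes.

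## 2. PRELIMINARIES

We consider the family of problems
$$\mathscr P(\zeta):\qquad \min_{x\in\mathbb R^n}\ F(x,\zeta)\in\mathbb R^m,\qquad \zeta\in\Omega,$$
under the following standing assumptions.

(A1) $\Omega\subset\mathbb R^q$ is nonempty and compact.

(A2) The cone $C\subset\mathbb R^m$ is closed, convex, pointed and solid, and $e\in\operatorname{int}C$.

(A3) $F$ and its $x$-derivatives $\nabla F$ and $\nabla^2F$ are continuous on $\mathbb R^n\times\Omega$.

We write $y\preceq z$ if $z-y\in C$, and $y\prec z$ if $z-y\in\operatorname{int}C$. The closed ball is $\mathbb B(x,r)$, and $d^\top\nabla^2F\,d\in\mathbb R^m$ is taken componentwise. Two further conditions are used only where stated.

(H$_\nu$) On bounded sets, $\nabla^2F(\cdot,\zeta)$ is Hölder continuous with exponent $\nu\in(0,1]$, uniformly in $\zeta$.

(SC) $d^\top\nabla^2F(x,\zeta)d\in\operatorname{int}C$ for all $x$, $\zeta$ and $d\ne0$.

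Under (SC), compactness gives for every ball a *modulus* $\mu>0$ such that $d^\top\nabla^2F(x,\zeta)d\succeq\mu\|d\|^2e$ on that ball, for all $\zeta$. Hence, for $x,y$ in the ball,
$$F(x,\zeta)\succeq F(y,\zeta)+\nabla F(y,\zeta)^\top(x-y)+\tfrac\mu2\|x-y\|^2e. \tag{2.1}$$

### 2.1. Basics for set optimization and UMOPs

For subsets of $\mathbb R^m$, write $A\preceq^uA'$ if $A\subseteq A'-C$, and $A\prec^uA'$ if $A\subseteq A'-\operatorname{int}C$. Let $F_\Omega(x)=\{F(x,\zeta):\zeta\in\Omega\}$. The set optimization problem (SOP) is to minimize $F_\Omega$ with respect to these relations.

**Definition 2.1** ([2, 4])**.** A point $\bar x$ is *robust efficient* if no $x\ne\bar x$ satisfies $F_\Omega(x)\preceq^uF_\Omega(\bar x)$. It is *weakly robust efficient* if no $x$ satisfies $F_\Omega(x)\prec^uF_\Omega(\bar x)$. The local notions restrict $x$ to a neighborhood of $\bar x$.

The Gerstewitz functional $\psi_e(z)=\min\{t:z\preceq te\}$ is sublinear, Lipschitz, monotone and strictly monotone. It satisfies $\psi_e(z+te)=\psi_e(z)+t$, and $\psi_e(z)<0$ exactly when $z\prec0$; see [18].

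Fix a nonempty compact *reference set* $B\subset\mathbb R^m$ and put
$$\psi_B(z)=\min_{b\in B}\psi_e(z-b),\qquad \Phi(x)=\max_{\zeta\in\Omega}\psi_B(F(x,\zeta)). \tag{2.2}$$
The functional $\psi_B$ inherits the Lipschitz, monotonicity and translation properties of $\psi_e$. In particular, $\Phi$ is continuous. The default choice is $B=F_\Omega(x_0)$, where $x_0$ is the initial point.

**Lemma 2.1.**

(i) *If $F_\Omega(y)\preceq^uF_\Omega(x)+te$, then $\Phi(y)\le\Phi(x)+t$. If $F_\Omega(y)\prec^uF_\Omega(x)$, then $\Phi(y)<\Phi(x)$.*

(ii) *$\Phi(x)\le0$ if and only if $F_\Omega(x)\preceq^uB$, and $\Phi(x)<0$ if and only if $F_\Omega(x)\prec^uB$. If $B=F_\Omega(x_0)$, then $\Phi(x_0)=0$.*

*Proof.* The extrema in (2.2) are attained, so (i) and the equivalences follow from the listed properties. If $B=F_\Omega(x_0)$, then $\Phi(x_0)\le0$. A strict inequality would give $F_\Omega(x_0)\prec^uF_\Omega(x_0)$, contradicting (i). □

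Thus minimizers of $\Phi$ are weakly robust efficient. Conversely, each weakly robust efficient point $x_0$ minimizes $\Phi$ for $B=F_\Omega(x_0)$.

For $v\in\mathbb R^n$, the *linear perturbation* of $F$ is
$$F^v(x,\zeta)=F(x,\zeta)-\langle v,x-x_0\rangle e .$$
It leaves $F_\Omega(x_0)$ and the Hessians unchanged. Its merit function is $\Phi-\langle v,\cdot-x_0\rangle$.

## 3. OPTIMALITY CONDITIONS FOR SOPS

Let $\mathscr A_W(x)$ be the set of $\zeta\in\Omega$ for which no $\xi\in\Omega$ satisfies $F(x,\zeta)\prec F(x,\xi)$. This map has a closed graph. Maximizing $\psi_e$ over $F_\Omega(x)\cap(z+C)$, for each $z\in F_\Omega(x)$, shows that
$$F_\Omega(x)\preceq^u\{F(x,\zeta):\zeta\in\mathscr A_W(x)\}. \tag{3.1}$$

**Definition 3.1.** A vector $d$ is a *descent direction* at $x$ if $\nabla F(x,\zeta)^\top d\prec0$ for all $\zeta\in\mathscr A_W(x)$. A point without a descent direction is *stationary*. The set of stationary points is $S$.

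For finite $\Omega$, this is the notion of [4] at regular points where each maximal value comes from one scenario.

**Definition 3.2.** A point $x$ is *second-order critical* for a function $\phi$ if
$$\liminf_{y\to x}\frac{\phi(y)-\phi(x)}{\|y-x\|^2}\ge0 .$$
It is a point of *quadratic growth* if this lower limit is positive, possibly $+\infty$.

**Proposition 3.1.** *Locally weakly robust efficient points and second-order critical points of $\Phi$ are stationary. Points of quadratic growth of $\Phi$ are locally robust efficient.*

*Proof.* Let $d$ be a descent direction at $x$. For small $c>0$, the relatively open set $W=\{\zeta:\psi_e(\nabla F(x,\zeta)^\top d)<-2c\}$ contains the compact set $\mathscr A_W(x)$. For small $t>0$, we have $F(x+td,\zeta)\preceq F(x,\zeta)-cte$ for all $\zeta\in W$.

On the compact set $\Omega\setminus W$, the continuous function $\zeta\mapsto\min_\xi\psi_e(F(x,\zeta)-F(x,\xi))$ is negative. Hence $F_\Omega(x+td)\preceq^uF_\Omega(x)-cte$ for all small $t>0$. Both assertions now follow from Lemma 2.1(i). □

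The next theorem takes the place of regularity and strong convexity. We use two standard facts.

- For a proper closed convex function $f$, the proximal map $P$ is nonexpansive, and the Moreau envelope $z\mapsto\min_y\{f(y)+\frac12\|y-z\|^2\}$ has gradient $I-P$ [19].
- A Lipschitz map $T:\mathbb R^n\to\mathbb R^n$ sends the set where its derivative is undefined or singular onto a null set. This follows from Rademacher's theorem and the area formula [20].

**Theorem 3.1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be continuous. For almost every $v\in\mathbb R^n$, every second-order critical point of $\phi-\langle v,\cdot\rangle$ is a point of quadratic growth of that function.*

*Proof.* For a closed ball $K$ with rational center and radius, let $f_K$ be the greatest closed convex function lying below $\phi+\frac12\|\cdot\|^2$ on $K$. Let $P_K$ be its proximal map and $T_K=I-2P_K$. Let $N_K$ be the null set described in the second fact for $T=T_K$. Take $v\notin\bigcup_KN_K$.

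Let $x$ be second-order critical for $\phi-\langle v,\cdot\rangle$, and put $R(u)=\phi(x+u)-\phi(x)-\langle v,u\rangle$. Choose $K$ with $x\in\operatorname{int}K$ and $R(u)\ge-\frac14\|u\|^2$ for $x+u\in K$. Define
$$g(u)=f_K(x+u)-\phi(x)-\tfrac12\|x\|^2-\langle v+x,u\rangle .$$
Then $g$ is the greatest closed convex function below $\frac12\|u\|^2+R(u)$ on $K-x$. In particular, $g\ge0=g(0)$.

Let $E$ be the Moreau envelope of $g$, and $u(\cdot)$ its proximal map. We have $E(0)=0$, $u(0)=0$ and $\|u(w)\|\le\|w\|$. With $z=v+2x$, completing the square gives $P_K(z+w)=x+u(w)$. Hence $T_K(z)=v$ and
$$\nabla E(w)=w-u(w)=\tfrac12\big(w+T_K(z+w)-v\big).$$
Since $v\notin N_K$, the map $T_K$ has a nonsingular derivative $J$ at $z$. Thus $E$ is twice differentiable at $0$, the matrix $J$ is symmetric, and
$$E(w)=\tfrac14w^\top(I+J)w+o(\|w\|^2). \tag{3.2}$$

Given $\varepsilon\in(0,1)$, choose $\delta>0$ such that $R(u)\ge-\frac\varepsilon2\|u\|^2$ for $\|u\|\le\delta$. Consider the convex function
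$$H(u)=(1-\varepsilon)\begin{cases}\frac12\|u\|^2,&\|u\|\le\delta/4,\\[2pt] \frac\delta4\|u\|-\frac{\delta^2}{32},&\|u\|>\delta/4.\end{cases}$$
It is at most $\frac{1-\varepsilon}2\|u\|^2$ everywhere, and at most $\frac14\|u\|^2$ for $\|u\|\ge\delta$. So it lies below $\frac12\|u\|^2+R(u)$ on $K-x$, and therefore $H\le g$. For $\|w\|\le\delta/4$ it follows that
$$E(w)\ge\tfrac{1-\varepsilon}2\|u(w)\|^2+\tfrac12\|u(w)-w\|^2\ge\tfrac{1-\varepsilon}{2(2-\varepsilon)}\|w\|^2 .$$
Comparing with (3.2) and letting $\varepsilon\to0$ shows that $J$ is positive semidefinite. Being nonsingular, it is positive definite. Finally, for small $u$,
$$\tfrac12\|u\|^2+R(u)\ge g(u)\ge E(2u)-\tfrac12\|u\|^2=\tfrac12\|u\|^2+u^\top Ju+o(\|u\|^2).$$
This is quadratic growth. □

The function $\Phi$ need not be convex, even under (SC). The following error bound nevertheless has the same constant as for a strongly convex function.

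**Theorem 3.2.** *Let (SC) hold, with modulus $\mu$ on $\mathbb B(x,r)$. If this ball contains no stationary point, then there is $y$ with $\|y-x\|=r$ and*
$$F_\Omega(y)\preceq^uF_\Omega(x)-\tfrac\mu2r^2e .$$

*Proof.* For fixed $d$, the points at which $d$ is a descent direction form an open set, because $\mathscr A_W$ has a closed graph and $\Omega$ is compact. At a fixed point, the descent directions form a convex set not containing $0$. A partition of unity therefore gives a continuous field $d(y)\neq0$ of descent directions on the ball.

By Brouwer's theorem, the map $y\mapsto x+r\,d(y)/\|d(y)\|$ has a fixed point $y$. Then $\|y-x\|=r$, and $y-x$ is a descent direction at $y$. By (2.1), $F(x,\zeta)\succeq F(y,\zeta)+\frac\mu2r^2e$ for every $\zeta\in\mathscr A_W(y)$. Now apply (3.1) at $y$. □

## 4. NEWTON METHOD AND ITS CONVERGENCE ANALYSIS

The Newton model retains all scenarios and their current values:
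$$\mathscr G_x(d)=\max_{\zeta\in\Omega}\psi_B\Big(F(x,\zeta)+\nabla F(x,\zeta)^\top d+\tfrac12d^\top\nabla^2F(x,\zeta)d\Big)-\Phi(x).$$
For $\tau\in(0,1]$, a *$\tau$-step* at $x$ is a vector $d$ with $\|d\|\le\tau$ and
$$\mathscr G_x(d)\le\mathscr G_x(s)+\|d\|^4\quad\text{for all }\|s\|\le\tau .$$
An exact minimizer of $\mathscr G_x$ on $\mathbb B(0,\tau)$ qualifies. Given $\rho\in(0,1)$, the step is *acceptable* if
$$\Phi(x+d)-\Phi(x)\le\rho\min\{\mathscr G_x(d),-\|d\|^3\}. \tag{4.1}$$

---

**Algorithm 1.** Newton method for compact uncertainty sets

**Step 0:** Choose $x_0$, $B$ and $\rho\in(0,1)$. Let $\mathcal N=\{1,\frac12,\frac14,\dots\}$. Set $k=0$ and go to Step 2.

**Step 1 (short iteration):** Compute a $\tau$-step $d$ at $x_k$ with $\tau=\|d_{k-1}\|$. If it is acceptable and $\|d\|\le\tau/4$, set $(\tau_k,d_k)=(\tau,d)$ and go to Step 3.

**Step 2 (search iteration):** For $\tau\in\mathcal N$ in decreasing order, compute a $\tau$-step at $x_k$ until an acceptable one is found. Call the resulting pair $(\tau_k,d_k)$.

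**Step 3:** If $d_k=0$, stop. Otherwise set $x_{k+1}=x_k+d_k$, increase $k$ by one and go to Step 1.

---

If the search in Step 2 never ends, we regard $x_k$ as the last iterate. This will not occur in the setting of the main theorem.

If an infinite run has an accumulation point $\bar x$, then (4.1) gives
$$\Phi(x_k)\downarrow\Phi(\bar x),\qquad d_k\to0. \tag{4.2}$$

Fix a bounded set $K$; in the proofs it is a neighborhood of the points under consideration. By Taylor's theorem, (A3) and the Lipschitz property of $\psi_B$, there is a nondecreasing function $\omega$ with $\omega(t)\ge t$ and $\omega(0+)=0$ such that
$$|\Phi(x+d)-\Phi(x)-\mathscr G_x(d)|+\|d\|^4\le\omega(\|d\|)\|d\|^2\qquad(x\in K,\ \|d\|\le1). \tag{4.3}$$
Under (H$_\nu$), one can take $\omega(t)=O(t^\nu)$.

**Lemma 4.1.** *Let $x\in K$ and $\|y-x\|\le\tau\le1$.*

(i) *Every $\tau$-step $d$ satisfies*
$$\Phi(x+d)\le\Phi(y)+\omega(\|y-x\|)\|y-x\|^2+\omega(\|d\|)\|d\|^2. \tag{4.4}$$

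(ii) *Suppose that $\Phi(y)\le\Phi(x)-3c\tau^2$ and $\omega(\tau)\le(1-\rho)c$ for some $c>0$. Then every $\tau$-step is acceptable. Moreover, every acceptable $\tau'$-step with $\tau'\ge\tau$ decreases $\Phi$ by at least $\rho c\tau^2$.*

*Proof.* For (i), take $s=y-x$ in the definition of a $\tau$-step and apply (4.3) twice.

For (ii), inequality (4.3) gives $\mathscr G_x(y-x)\le-2c\tau^2$. A $\tau$-step has $\|d\|^4\le\|d\|^3\le c\tau^2$, so $\mathscr G_x(d)\le-c\tau^2\le-\|d\|^3$. Also,
$$\Phi(x+d)-\Phi(x)\le\mathscr G_x(d)+(1-\rho)c\tau^2\le\rho\,\mathscr G_x(d),$$
so the step is acceptable. For an acceptable $\tau'$-step,
$$2c\tau^2\le-\mathscr G_x(d)+\|d\|^4\le\tfrac2\rho\big(\Phi(x)-\Phi(x+d)\big).\qquad\square$$

**Theorem 4.1.** *The last iterate of a finite run, and every accumulation point of an infinite run, is second-order critical for $\Phi$. In particular, it is stationary.*

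*Proof.* Suppose that such a point $\bar x$ is not second-order critical. Then there is $c>0$ such that, for arbitrarily small $\tau\in\mathcal N$, some $y$ satisfies
$$\|y-\bar x\|<\tau,\qquad\Phi(y)<\Phi(\bar x)-3c\tau^2 .$$
Fix such a pair with $\omega(\tau)\le(1-\rho)c$. Both inequalities persist when $\bar x$ is replaced by any point of a neighborhood $V$. By Lemma 4.1(ii), a search at a point of $V$ ends with $\tau_k\ge\tau$ and decreases $\Phi$ by at least $\rho c\tau^2$.

*Finite runs.* The search at $\bar x$ cannot be endless, so the run stopped with $d_k=0$. Then (4.4) shows that $\bar x$ is second-order critical, a contradiction.

*Infinitely many searches.* Let $j(k)\le k$ be the latest search iteration. Each short iteration reduces the step length by a factor of at least four, so $\|x_k-x_{j(k)}\|\le\frac43\|d_{j(k)}\|\to0$. Hence infinitely many searches take place in $V$, contradicting (4.2).

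*Infinite runs with finitely many searches.* For large $k$ we have $\|d_k\|=\tau_{k+1}\le\tau_k/4$. Thus $x_k\to\bar x$ and
$$\|x_k-\bar x\|\le\tfrac43\|d_k\|\le\tau_k/3. \tag{4.5}$$
Given any $y$ with $s=\|y-\bar x\|>0$ small, choose a large $k$ with $\tau_{k+1}<2s\le\tau_k$. Then $\|d_k\|\le2s$ and $\|y-x_k\|\le\min\{\tau_k,4s\}$. By (4.4),
$$\Phi(\bar x)\le\Phi(x_{k+1})\le\Phi(y)+20\,\omega(4s)s^2 .$$
So $\bar x$ is second-order critical, again a contradiction.

Stationarity follows from Proposition 3.1. □

**Theorem 4.2.** *Let $\bar x$ be a point of quadratic growth of $\Phi$. If it is the last iterate of a run, then the run stops in Step 3. If it is an accumulation point of an infinite run, then $x_k\to\bar x$ and all late iterations are short. In that case, with $r_k=\|x_k-\bar x\|$,*
$$r_{k+1}=o(r_k),\qquad\text{and}\qquad r_{k+1}=O\big(r_k^{1+\nu/2}\big)\ \text{ under (H}_\nu).$$

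*Proof.* Let $\Phi(y)\ge\Phi(\bar x)+c\|y-\bar x\|^2$ on $\mathbb B(\bar x,R)$. Choose $\bar\tau\in\mathcal N$ with $\bar\tau\le R/2$ such that $\bar\omega=\omega(\bar\tau)$ satisfies $\bar\omega\le c/400$ and $1+3\bar\omega/c\le1/\rho$.

*Claim.* If $r=\|x-\bar x\|\le\min\{\tau,\bar\tau\}$ and $d$ is a $\tau$-step at $x$ with $\|d\|\le\bar\tau$, then $d$ is acceptable and $r_+=\|x+d-\bar x\|\le r/10$.

Indeed, (4.4) with $y=\bar x$ gives
$$c\,r_+^2\le\Phi(x+d)-\Phi(\bar x)\le\omega(r)r^2+\omega(\|d\|)\|d\|^2\le\bar\omega(3r^2+2r_+^2). \tag{4.6}$$
Hence $r_+\le r/10$ and $\|d\|\le1.1r$. By (4.6) and quadratic growth at $x$, the decrease $a=\Phi(x)-\Phi(x+d)$ is at least $cr^2/2\ge c\|d\|^2/3$. Both $-\mathscr G_x(d)$ and $\|d\|^3$ are at most $a+\bar\omega\|d\|^2\le a/\rho$. This proves the claim.

Taking $x=\bar x$ in the claim shows that a search at $\bar x$ is finite, which settles finite runs.

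Now let the run be infinite. By (4.2), eventually $\|d_k\|\le\bar\tau$ and $\Phi(x_k)-\Phi(\bar x)\le cR^2/4$. From then on, $r_k\le R/2$ implies $r_{k+1}\le R$, and quadratic growth improves this to $r_{k+1}\le R/2$. Since $\bar x$ is an accumulation point, the iterates eventually stay in $\mathbb B(\bar x,R/2)$. Quadratic growth and (4.2) then give $r_k\to0$.

By the claim, a late search ends with $\tau_k\ge\bar\tau$ and gives $r_{k+1}\le r_k/10$. Whenever this last inequality holds at a late iteration, $9r_{k+1}\le\|d_k\|\le\bar\tau$. The claim then applies to the next step computed in Step 1. That step is acceptable, has length at most $1.1r_{k+1}\le\|d_k\|/4$, and gives $r_{k+2}\le r_{k+1}/10$. By induction, no further search occurs.

Thus all late iterations are short, and (4.5) holds. So the claim applies at every late iteration, and (4.6) yields $c\,r_{k+1}^2\le3\,\omega(2r_k)r_k^2$. □

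We can now state the main theorem.

**Theorem 4.3** (Superlinear convergence)**.** *Assume (A1)–(A3), and fix $x_0$ and $B$. There is a null set $N\subset\mathbb R^n$ such that, for every $v\notin N$, every run of Algorithm 1 on $F^v$ does one of the following:*

(a) *it satisfies $\|x_k\|\to\infty$;*

(b) *it stops in Step 3 at a point $\bar x$;*

(c) *it converges Q-superlinearly to a point $\bar x$, and eventually evaluates $F$ and its derivatives at only one new point per iteration.*

*In cases (b) and (c), $\bar x$ is locally robust efficient for $F^v$. If $B=F_\Omega(x_0)$, then also $\bar x=x_0$ or $F^v_\Omega(\bar x)\prec^uF_\Omega(x_0)$. In case (c), the Q-order is at least $1+\nu/2$ under (H$_\nu$), and hence at least $3/2$ for Lipschitz Hessians.*

*Proof.* Take $N$ from Theorem 3.1 with $\phi=\Phi$. Unless (a) holds, the run has a last iterate or an accumulation point $\bar x$. By Theorem 4.1, this point is second-order critical for $\Phi-\langle v,\cdot-x_0\rangle$. Since $v\notin N$, it is a point of quadratic growth. Now apply Theorem 4.2, Proposition 3.1 and Lemma 2.1(ii), noting that each nonzero step strictly decreases the merit function. □

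Case (a) is excluded if the merit function has bounded sublevel sets. A vector $v$ drawn from any distribution with a density, however concentrated near $0$, avoids $N$ almost surely.

The next theorem involves no perturbation.

**Theorem 4.4** (Strongly convex problems)**.** *Assume (SC), and let $\{x_k\}$ be a bounded infinite run of Algorithm 1 on $F$.*

(i) *$\sum_k\operatorname{dist}(x_k,S)^2<\infty$.*

(ii) *If $B-C$ is convex, the run converges to a globally robust efficient point at the rates of Theorem 4.2.*

(iii) *If $\Omega$ and $B$ are finite, the run converges to a locally robust efficient point at the rates of Theorem 4.2. If also $C$ is polyhedral and (H$_1$) holds, the convergence is Q-quadratic.*

*Proof.* Let $\mu$ be a modulus on a ball containing all points within distance one of the iterates.

(i) By Theorem 4.1, $\delta_k=\operatorname{dist}(x_k,S)\to0$. For large $k$ with $\delta_k>0$, choose $\tau\in\mathcal N$ with $\delta_k/2\le\tau<\delta_k$. By Theorem 3.2 and Lemma 2.1, the hypotheses of Lemma 4.1(ii) hold at $x_k$ with $c=\mu/6$. In particular, $\tau_k\ge\tau$ at a search iteration.

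Suppose that $\tau_k<\delta_k$ at a short iteration. Then $\mathbb B(x_{k+1},\tau_k/2)\subset\mathbb B(x_k,\tau_k)$ contains no stationary point. By Theorem 3.2, it contains a point $y$ with $\Phi(y)\le\Phi(x_{k+1})-\mu\tau_k^2/8$. For large $k$, this contradicts (4.4).

Hence $\tau_k\ge\tau$ in both cases, and Lemma 4.1(ii) gives
$$\Phi(x_k)-\Phi(x_{k+1})\ge\rho\mu\,\delta_k^2/24 .$$
Summing over $k$ proves (i).

(ii) The epigraph $\{(z,t):z-te\in B-C\}$ of $\psi_B$ is convex. By (SC) and the monotonicity and translation properties of $\psi_B$, the function $\Phi$ is strongly convex on every ball. A second-order critical point is therefore its unique global minimizer and a point of quadratic growth. Apply Theorems 4.1 and 4.2 and Lemma 2.1(i).

(iii) We have $\Phi=\min_\sigma\Phi_\sigma$, where $\sigma$ ranges over the finitely many maps $\Omega\to B$ and
$$\Phi_\sigma(x)=\max_{\zeta\in\Omega}\psi_e(F(x,\zeta)-\sigma(\zeta)).$$
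Each $\Phi_\sigma$ is strongly convex on balls. Let $\bar x$ be an accumulation point. If $\Phi_\sigma(\bar x)=\Phi(\bar x)$, then $\bar x$ is second-order critical for $\Phi_\sigma\ge\Phi$, so it minimizes $\Phi_\sigma$ with quadratic growth. The remaining $\Phi_\sigma$ exceed $\Phi$ near $\bar x$. Hence $\Phi$ has quadratic growth at $\bar x$, and Theorem 4.2 applies.

For polyhedral $C$, the functional $\psi_e$ is a finite maximum of linear forms that are nonnegative on $C$ and equal to one at $e$. Thus each $\Phi_\sigma$ is a finite maximum of functions $f_i$ whose Hessians are at least $\mu I$ near $\bar x$. Let $q_i$ be their quadratic Taylor polynomials at $x_k$, and let $m_\sigma=\max_iq_i$. Choose $\sigma$ minimizing $m_\sigma(x_{k+1})$. Since $d_k$ is a $\tau_k$-step,
$$m_\sigma(x_{k+1})\le m_\sigma(y)+\|d_k\|^4\qquad\text{for }\|y-x_k\|\le\tau_k. \tag{4.7}$$
The value $m_\sigma(x_{k+1})$ differs by $o(1)$ from both $\Phi_\sigma(\bar x)$ and $\Phi(\bar x)$. So these two numbers are equal for large $k$, and $\bar x$ minimizes $\Phi_\sigma$. Subtract a constant so that $\Phi(\bar x)=0$.

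Put $I_0=\{i:f_i(\bar x)=0\}$ and $a_i=\nabla f_i(\bar x)$. Then $0\in\operatorname{conv}\{a_i:i\in I_0\}$. For $i\in I_0$, condition (H$_1$) gives
$$c_i:=q_i(\bar x)=O(r_k^3),\qquad\nabla q_i(\bar x)=a_i+O(r_k^2).$$
The linear programming value $\gamma=\min_u\max_{i\in I_0}(c_i+a_i^\top u)$ is attained and lies between the least and the greatest $c_i$.

Hoffman's bound [21] states that the distance to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the constraint violation. So the system $a_i^\top u\le\gamma-c_i$, $i\in I_0$, has a solution $\hat u=O(r_k^3)$. For $i\notin I_0$, the $q_i$ stay below a negative constant near $\bar x$. Therefore $m_\sigma(\bar x+\hat u)\le\gamma+O(r_k^5)$.

By (4.5), the point $y=\bar x+\hat u$ is admissible in (4.7). Expanding the $q_i$, $i\in I_0$, at $\bar x$, we obtain
$$\gamma-O(r_k^2)\,r_{k+1}+\tfrac\mu2r_{k+1}^2\le m_\sigma(x_{k+1})\le\gamma+O(r_k^4).$$
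Hence $r_{k+1}=O(r_k^2)$. □

**Remark 4.1.** Part (iii) covers the setting of [4] without regularity. Its rate estimate is of the kind known for quadratically constrained subproblems in convex programming [22]. For a nonpolyhedral cone, one may run the method with a pointed polyhedral cone $C'\supseteq C$. This preserves (SC), and the limit is locally robust efficient for $C$ as well. The comparison with $x_0$ then refers to $C'$.

In part (ii), the choice $B=\operatorname{conv}F_\Omega(x_0)$ is always available and makes the subproblems convex. It guarantees $F_\Omega(\bar x)\preceq^u\operatorname{conv}F_\Omega(x_0)$; compare the convex hull efficiency of [23].

## 5. ILLUSTRATION AND LOWER BOUNDS

The first example shows why the model and the acceptance test include all scenarios.

**Example 5.1.** Let $n=m=1$, $C=\mathbb R_+$, $e=1$, $\Omega=\{-1,1\}$ and $F(x,\zeta)=(x-\zeta)^2$. At $x_0=1$, only $\zeta=-1$ is maximal. The method of [4] computes $d=-2$ and tests it only on this scenario, so it accepts the unit step. By symmetry, it cycles between $1$ and $-1$. Both points are regular and nonstationary. Thus [4, Theorem 4.3] fails as stated; our proofs do not use it. From the same point, Algorithm 1 with exact steps reaches the solution $0$ in one iteration.

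A *second-order method* is a deterministic procedure that chooses query points $q_0,q_1,\dots$, each as a Borel function of $v$ and the earlier answers. The answer at $q$ is the whole function
$$\zeta\mapsto\big(F(q,\zeta),\nabla F(q,\zeta),\nabla^2F(q,\zeta)\big).$$
Memory and computation are unrestricted, and a method that stops repeats its last point. This is the oracle model of [24].

**Theorem 5.1** (Optimality of the order 3/2)**.** *Let $n=m=1$, $C=\mathbb R_+$, $e=1$ and $\Omega=[-1,1]$. For every second-order method there is an $F$ satisfying (A3), (H$_1$) and (SC) with the following property. For almost every $v\in[-1,1]$, let $\bar x$ be the unique locally weakly robust efficient point of $F^v$, and let $E_k=\min_{i\le k}|q_i-\bar x|$. Then $E_k>0$ for all $k$, and*
$$E_{k+1}\ge(E_k/24)^{3/2}\,|\log E_k|^{-4}$$
*whenever $E_k$ is sufficiently small. In particular, the R-order is at most $3/2$.*

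*Proof.* **Construction.** For $j\ge1$, put $h_j=8^{-j}$ and $R_j=4^{-j}$, so that $h_j^2=R_j^3$. Choose smooth functions $w\ge0$ and $0\le\chi\le1$, supported in $[-2,2]$, with $w'=1$ and $\chi=1$ on $[-1,1]$. Let $t_{j,i}$ be independent and uniform on $[0,1]$. Define
$$\beta_j(\zeta)=\kappa j^{-2}h_j^2\sum_{i\in\mathbb Z}t_{j,i}\,w(\zeta/h_j-i),\qquad X_j(\zeta)=\zeta-\sum_{l<j}\beta_l'(\zeta),\qquad X=\lim_jX_j,$$
and
$$F(x,\zeta)=\tfrac12x^2+\zeta x-\tfrac12\zeta^2+\sum_{j\ge1}\beta_j(\zeta)\,\chi\!\Big(\frac{x-X_j(\zeta)}{R_j}\Big).$$
The $j$th summand and its first three $x$-derivatives are $O(\kappa j^{-2})$. For a small absolute constant $\kappa>0$, the following therefore hold for all values of the coefficients:

- $F$ satisfies (A3), $\partial_x^2F\ge\frac12$ and $|\partial_x^3F|\le1$;
- $X$ and all $X_j$ have derivatives in $[\frac12,\frac32]$;
- $|X_l-X_j|\le h_j/2$ for $l\ge j$, and $|X-X_j|\le h_j/2$.

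**The solution.** Fix $v\in[-1,1]$. Let $\bar\zeta$ solve $\zeta+X(\zeta)=v$. Then $\bar\zeta\in\Omega$, since $|2\bar\zeta-v|\le h_1/2$. Put $\bar x=X(\bar\zeta)=v-\bar\zeta$. We have
$$F(\bar x,\zeta)\le\tfrac12\bar x^2+\zeta\bar x-\tfrac12\zeta^2+\sum_j\beta_j(\zeta).$$
The right side is concave in $\zeta$, with derivative $\bar x-X(\zeta)$, so it is maximal at $\bar\zeta$.

For $\zeta=\bar\zeta$, the argument of every cutoff $\chi$ at $\bar x$ lies in $(-1,1)$. Hence equality holds above at $\bar\zeta$, and $\partial_xF(\bar x,\bar\zeta)=\bar x+\bar\zeta=v$. Thus $\bar x$ minimizes the strongly convex function $\max_\zeta F^v(\cdot,\zeta)$. Since $m=1$, it is the only locally weakly robust efficient point.

**One hidden coefficient at each scale.** Let $\zeta_j$ solve $\zeta+X_j(\zeta)=v$. Put $c_j=v-\zeta_j$, and let $i_j$ be an integer nearest to $\zeta_j/h_j$. These quantities depend only on the levels below $j$. We have
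$$|\bar x-c_j|=|\bar\zeta-\zeta_j|\le h_j/3,\qquad|\bar\zeta/h_j-i_j|<1 .$$
Condition on all coefficients except $t=t_{j,i_j}$, which remains uniform on $[0,1]$.

The coefficient $t$ affects $F(\cdot,\zeta)$ only when $|\zeta-\zeta_j|\le\frac52h_j$, and only through the summands with $l\ge j$. For these $\zeta$ and $l$,
$$|X_l(\zeta)-c_j|\le\tfrac12h_j+\tfrac{15}4h_j\le3R_j .$$
So the answers outside $I_j=[c_j-5R_j,c_j+5R_j]$ do not depend on $t$. Consequently, neither the existence nor the value of the first query $p_j$ in $I_j$ depends on $t$.

On the other hand, $w'=1$ at $\bar\zeta/h_j-i_j$. Hence $Y(\bar\zeta)=v+\kappa j^{-2}h_jt$, where $Y$ is the function $\zeta+X(\zeta)$ for $t=0$. Since $0<Y'\le\frac52$,
$$|\bar x(t)-\bar x(t')|\ge\tfrac25\kappa j^{-2}h_j|t-t'| .$$
The probability that $p_j$ exists and $|p_j-\bar x|\le j^{-4}h_j$ is therefore at most $5/(\kappa j^2)$.

By the Borel–Cantelli lemma, almost surely this happens for only finitely many $j$. By Fubini's theorem, one choice of the coefficients has this property for almost every $v\in[-1,1]$. Fix that choice and such a $v$.

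**Conclusion.** No query equals $\bar x$, since the first such query would be $p_j$ for all large $j$. If $E_k$ is small, choose $j$ with $6R_j<E_k\le24R_j$. None of $q_0,\dots,q_k$ lies in $I_j$. Either $q_{k+1}\notin I_j$, so that $|q_{k+1}-\bar x|\ge4R_j$, or $q_{k+1}=p_j$. In both cases $E_{k+1}\ge j^{-4}R_j^{3/2}$. Finally, $R_j\ge E_k/24$, and $j\le|\log E_k|$ for small $E_k$. □

The last theorem shows that the exceptional set in Theorem 4.3 cannot be removed by another method.

**Theorem 5.2.** *Let $n=2$, $m=3$, $C=\mathbb R^3_+$, $e=(1,1,1)^\top$, $x_0=(1,0)^\top$ and $v=0$. Let $\Omega\subset\mathbb R^3$ be a disjoint union of a disc and an annulus. For every second-order method there is a $C^\infty$ objective, with all component Hessians at least $I$, for which the following holds. Locally weakly robust efficient points $\bar x$ with $F_\Omega(\bar x)\preceq^uF_\Omega(x_0)$ exist, and each of them satisfies*
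$$\|q_k-\bar x\|\ge5^{-k}/10\qquad\text{for all }k .$$

*Proof.* **Construction.** Write $x=(x^1,x^2)$. Let $w$ be a smooth function with $0\le w\le\frac12$ and $|w''|\le1$. Suppose that it is constant outside $I_0=[-\frac12,\frac12]$, strictly decreasing on $[-\frac12,t^*]$, and strictly increasing on $[t^*,\frac12]$. We specify $w$ below.

Take unit vectors $l_1,l_2,l_3\in\mathbb R^2$ with sum zero. Put
$$g(x)=\|x\|^2,\qquad h(x)=w(x^2)-\|x\|^2,\qquad\Gamma_i(u)=2\|u\|^2+20\langle l_i,u\rangle\quad(i=1,2,3).$$
Let $D=\mathbb B(0,1)$ and $A=\{u:1\le\|u\|\le3\}$. On disjoint copies of $\mathbb B(0,2)$ and $A$, define respectively
$$F(x,\zeta)=\Gamma(x+\zeta)+h(x)e,\qquad F(x,\zeta)=\Gamma(\zeta)+(1+g(x))e .$$
All component Hessians are at least $I$. For $\|x\|\le1$, we have $D\subseteq\mathbb B(x,2)\subseteq D\cup A$ and $h\le1+g$. Therefore
$$F_\Omega(x)-C=\Big(\big[\Gamma(D)+h(x)e\big]\cup\big[\Gamma(A)+(1+g(x))e\big]\Big)-C. \tag{5.1}$$

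**Location of the solutions.** Suppose that $F_\Omega(x)\preceq^uF_\Omega(x_0)$. The mean of the three components is at most $20$ on $F_\Omega(x_0)$, and it takes the value $19+g(x)$ on $F_\Omega(x)$. Thus $\|x\|\le1$. In particular, $\Phi$ has a global minimizer for $B=F_\Omega(x_0)$, which proves the existence assertion.

Next, $h(x)e\in F_\Omega(x)$ and $h(x)\ge-1$. Moreover, $\min_i\Gamma_i(u)\le2\|u\|^2-10\|u\|$, which is at most $0$ on $D$ and at most $-8$ on $A$. By (5.1) at $x_0$, the point $h(x)e$ must lie in $\Gamma(D)+h(x_0)e-C$. Hence $h(x)\le h(x_0)=w(0)-1$.

It follows that $w(x^2)\le w(0)$ and $g(x)\ge\frac12$. So $x^2\in\operatorname{int}I_0$ and $x^1\ne0$.

If $x^2\ne t^*$, move the second coordinate slightly toward $t^*$, decreasing $w$ by some $\eta>0$. Adjust the first coordinate so that $g$ decreases by $\eta/2$. Then $h$ also decreases by $\eta/2$. By (5.1), $x$ is not locally weakly robust efficient. Thus every point $\bar x$ in the statement has second coordinate $t^*$.

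**Choice of $w$.** We construct nested intervals $I_k$ of length $5^{-k}$. Given $q_k$, let $I_{k+1}$ be whichever of the second and fourth fifths of $I_k$ is farther from the second coordinate of $q_k$. That distance is at least $5^{-k}/10$.

Let $b_k$ be a smooth function equal to $0$ on $I_{k+1}$, equal to $1$ outside $I_k$, and strictly monotone on the two remaining intervals. Take it to be a rescaled, possibly reflected, copy of one fixed function. Set
$$w=\kappa\sum_{k\ge0}2^{-k^2}b_k,\qquad\{t^*\}=\bigcap_kI_k .$$
For a small absolute constant $\kappa>0$, the function $w$ has all the required properties.

For $j>k$, we have $b_j=1$ near the second coordinate of $q_k$. So the answer at $q_k$ depends only on $b_0,\dots,b_k$, and the construction is consistent with the run of the method. Since $t^*\in I_{k+1}$ for every $k$, the bound follows. □

## 6. CONCLUSION

We have extended Newton's method for set-based robust multiobjective optimization from finite to arbitrary compact uncertainty sets, without regularity or convexity. For almost every linear perturbation of a $C^2$ objective, bounded runs stop at or converge superlinearly to locally robust efficient points. With Lipschitz Hessians the order is 3/2, and no deterministic second-order method does better on this class. The exceptional set cannot be avoided when the limit must be at least as good as the initial point. Under strong convexity, it is empty for convex reference sets and for finite uncertainty and reference sets.

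Two questions remain open:

- Can the almost-everywhere rate be retained while requiring $F_\Omega(x_{k+1})\preceq^uF_\Omega(x_k)$ at every iteration?
- For which infinite uncertainty sets can the nonconvex subproblems be solved efficiently?

## REFERENCES

[1] A. Ben-Tal, L. El Ghaoui, A. Nemirovski, Robust Optimization, Princeton University Press, Princeton, 2009.

[2] M. Ehrgott, J. Ide, A. Schöbel, Minmax robustness for multi-objective optimization problems, Eur. J. Oper. Res. 239 (2014), 17-31.

[3] S. Kumar, M. A. T. Ansary, N. K. Mahato, D. Ghosh, Y. Shehu, Newton's method for uncertain multiobjective optimization problems under finite uncertainty sets, J. Nonlinear Var. Anal. 7 (2023), 785-809.

[4] D. Ghosh, N. Kishor, X. Zhao, A Newton method for uncertain multiobjective optimization problems with finite uncertainty sets, J. Nonlinear Var. Anal. 9 (2025), 81-110.

[5] J. Fliege, L. M. Graña Drummond, B. F. Svaiter, Newton's method for multiobjective optimization, SIAM J. Optim. 20 (2009), 602-626.

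[6] G. Bouza, E. Quintana, C. Tammer, A steepest descent method for set optimization problems with set-valued mappings of finite cardinality, J. Optim. Theory Appl. 190 (2021), 711-743.

[7] K. Gupta, D. Ghosh, C. Tammer, X. Zhao, J. C. Yao, A quasi-Newton method to solve uncertain multiobjective optimization problems with uncertainty set of finite cardinality, arXiv:2505.13967.

[8] D. Ghosh, Anshika, Q. H. Ansari, X. Zhao, Newton method for set optimization problems with set-valued mapping of finitely many vector-valued functions, arXiv:2409.19636.

[9] R. Raushan, D. Ghosh, Anshika, V. Vetrivel, Proximal gradient methods for unconstrained set optimization problems with set-valued maps of finite cardinality, arXiv:2607.25252.

[10] G. Eichfelder, E. Quintana, Set-based robust optimization of uncertain multiobjective problems via epigraphical reformulations, arXiv:2212.14018.

[11] E. Polak, D. Q. Mayne, J. E. Higgins, On the extension of Newton's method to semi-infinite minimax problems, SIAM J. Control Optim. 30 (1992), 367-389.

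[12] E. Polak, L. Qi, D. Sun, Second-order algorithms for generalized finite and semi-infinite min-max problems, SIAM J. Optim. 11 (2001), 937-961.

[13] B. Gebken, M. Ulbrich, Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models, arXiv:2603.23236.

[14] E. Hernández, L. Rodríguez-Marín, Nonconvex scalarization in set optimization with set-valued maps, J. Math. Anal. Appl. 325 (2007), 1-18.

[15] A. R. Conn, N. I. M. Gould, P. L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.

[16] D. Drusvyatskiy, A. S. Lewis, Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011), 2519-2527.

[17] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513-534.

[18] A. A. Khan, C. Tammer, C. Zălinescu, Set-Valued Optimization, Springer, Berlin, 2015.

[19] R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

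[20] L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[21] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263-265.

[22] M. Fukushima, Z.-Q. Luo, P. Tseng, A sequential quadratically constrained quadratic programming method for differentiable convex minimization, SIAM J. Optim. 13 (2003), 1098-1119.

[23] R. Bokrantz, A. Fredriksson, Necessary and sufficient conditions for Pareto efficiency in robust multiobjective optimization, Eur. J. Oper. Res. 262 (2017), 682-692.

[24] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.
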